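# A classification of the solution paths of Fischer–Burmeister smoothing for linear and linear-quadratic bilevel programs without coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The perturbed Fischer–Burmeister function turns a bilevel program into a smooth problem with a parameter $\epsilon$. We determine which families of global minimizers arise in this way for $0\le\epsilon\le1$, up to projection onto some of the leader's variables. The data are rational, and the leader has a linear objective, a polytope of decisions and no coupling constraints. The follower has strictly feasible linear constraints and either a fixed linear objective with a unique minimizer ($\theta=1$) or a strongly convex quadratic objective ($\theta=1/2$). A family of nonempty sets $\Sigma_\epsilon$ arises if and only if its graph is compact and semialgebraic over $\mathbb Q$, the set $\Sigma_0$ is a finite union of rational polytopes, and $\Sigma_\epsilon$ lies within $O(\epsilon^\theta)$ of $\Sigma_0$. The construction also shows that, for fixed rational $\epsilon\in(0,1]$, deciding whether the smoothed optimal value is at most zero is $\exists\mathbb R$-complete, even with one follower variable.

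**Keywords:** bilevel programming; Fischer–Burmeister function; smoothing; solution path; semialgebraic set; existential theory of the reals

**Mathematics Subject Classification:** 90C31, 90C33, 90C60, 14P10

## 1. Introduction

In a bilevel program a leader chooses $t\in\mathbb R^{n_1}$, and a follower answers with a solution $v\in\mathbb R^{n_2}$ of a problem that depends on $t$. We consider

$$
\begin{array}{ll}
\min_{t,v} & f_u(t,v)\\
\text{s.t.} & t\in T,\quad v\in\arg\min_{v'}\{f_l(t,v'):\ s(t,v')\ge0\},
\end{array}\tag{1.1}
$$

where $f_u$ is linear, $T$ is a polytope, $s(t,v)=b+Bt-Av\in\mathbb R^{m_2}$, and all data are rational. The follower's constraints are strictly feasible for every $t\in T$. In *class L*, the objective is $f_l=c^Tv$ and the follower's solution is unique. In *class Q*, it is quadratic and strongly convex in $v$. We put $\theta=1$ for class L and $\theta=1/2$ for class Q.

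**Definition 1.1.** *The perturbed Fischer–Burmeister function [15] is* $\Psi_\epsilon(a,b)=\sqrt{a^2+b^2+\epsilon}-a-b$, *where* $\epsilon\ge0$.

It vanishes exactly when $a,b\ge0$ and $ab=\epsilon/2$. Inserting it in the follower's Karush–Kuhn–Tucker (KKT) conditions gives

$$
\begin{array}{ll}
\min_{t,v,\lambda} & f_u(t,v)\\
\text{s.t.} & t\in T,\quad \nabla_vf_l(t,v)+A^T\lambda=0,\\
&\Psi_\epsilon(s_j(t,v),\lambda_j)=0,\quad j=1,\dots,m_2 .
\end{array}\tag{1.2}
$$

Let $S_\epsilon$ be the set of globally optimal $t$ in (1.2). Then $S_0$ is the set of optimal leader decisions in (1.1).

El-Sobky, Ashry and Abo-Elnaga [11] treat the smoothed problem as equivalent to the bilevel program and solve it with $\epsilon=0.001$. This suggests the question studied here: *what exactly ties the sets $S_\epsilon$ to $S_0$ and to one another?*

Earlier work gives convergence and error bounds. Facchinei, Jiang and Qi [12] proved that accumulation points of smoothed global solutions are global solutions, for a strongly monotone lower level satisfying the linear independence constraint qualification (LICQ). Bouza and Still [6] obtained the rate $O(\sqrt\epsilon)$ under regularity conditions. Hong and Grigas [14] bound the error in a strongly convex follower's reaction by $O(\sqrt\epsilon)$. These results do not say which behaviours occur within the bounds.

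Representation theorems are known for unsmoothed problems. Linear bilevel constraints describe exactly the finite unions of polyhedra [4], while nonlinear data produce very general value functions [5]. The algebraic geometry of the single-level central path is studied in [9]. We know of no corresponding description for (1.2).

Let $\pi$ denote projection onto the first $d$ leader variables. Theorem 3.1 states that sets $\Sigma_\epsilon\subset\mathbb R^d$, $0\le\epsilon\le1$, equal $\pi(S_\epsilon)$ for some program of the given class if and only if the following conditions hold.

- **(C1)** Each $\Sigma_\epsilon$ is nonempty, and $\{(x,\epsilon):x\in\Sigma_\epsilon\}$ is compact and $\mathbb Q$-semialgebraic.
- **(C2)** $\Sigma_0$ is a finite union of rational polytopes.
- **(C3)** There is $C$ such that $\operatorname{dist}(x,\Sigma_0)\le C\epsilon^\theta$ for all $\epsilon$ and all $x\in\Sigma_\epsilon$.

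Necessity follows from standard estimates. The main result is sufficiency: nothing else restricts the family. For example, the unique smoothed minimizer of a linear bilevel program with two follower variables can draw any continuous $\mathbb Q$-semialgebraic curve on $[0,1]$, with its given parametrization, as $\epsilon$ runs over $(0,1]$.

Theorem 3.2 gives a computational consequence. Linear bilevel programming belongs to NP [7], and it is polynomially solvable when the number of follower variables [16] or follower constraints (see [8]) is fixed. After smoothing, the exact decision problem is $\exists\mathbb R$-complete with one follower variable and NP-hard with two follower constraints.

Breaking a semialgebraic set into elementary equations is a standard step in universality proofs [2, 18]. Here the leader cannot impose such equations, and the data cannot refer to $\epsilon$. Both must be recovered from the follower's barrier terms.

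Section 2 describes the construction and Section 3 contains the proofs. Section 4 gives test problems with closed-form solutions, and Section 5 concludes.

**Notations:** Norms and distances refer to the maximum norm. A set is $\mathbb Q$-semialgebraic if it is a finite Boolean combination of polynomial inequalities with rational coefficients. Boxes are compact and rational. The standard simplex $\Delta_k$ has vertices $e_1,\dots,e_k$. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial equations and inequalities.

## 2. Reciprocal sums and the construction of the program

We first introduce the functions that encode a semialgebraic set. We then build followers from them and assemble the program.

### 2.1. Reciprocal sums

**Definition 2.1.** *An admissible sum on a box $K$ is a function $F=\sum_{j=1}^N1/p_j$, where the $p_j$ are rational affine functions without zeros on $K$, such that*

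$$F\ge0\quad\text{and}\quad\sum_j1/|p_j|\le1/4\qquad\text{on }K.$$

In particular $|p_j|\ge4$. We write $\sigma_j\in\{-1,1\}$ for the sign of $p_j$ on $K$.

All our sums are built from the ten-term function

$$
\Gamma(x,y)=\sum_{1\le a<b\le5}\frac{\omega_a\omega_b\,(a-b)^4}{y-(a+b)x+ab},\qquad \omega=(1,-4,6,-4,1).\tag{2.1}
$$

Its denominators define the chords joining five points of the parabola $y=x^2$. Near the origin, $\Gamma$ is nonnegative and vanishes exactly on that parabola (Lemma 3.2).

### 2.2. The followers

Let $F$ be admissible on a box $K$, one of whose coordinates is $r\in[0,1]$. Each of the next two programs makes the leader enforce both $F=0$ and $r=\epsilon^\theta$ whenever this is possible.

- **To recover $\epsilon$ in class Q**

$$
\begin{array}{ll}
\text{leader:}& f_u=v_1+v_2+r/6,\\
\text{follower:}& \min\ \tfrac12v_1^2+\tfrac12(v_2+r/2)^2\\
&\text{s.t. } v_2\ge0,\quad \sigma_j(p_j+v_1)\ge0\ \ (j=1,\dots,N).
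\end{array}\tag{2.2}
$$

- **To recover $\epsilon$ in class L**

$$
\begin{array}{ll}
\text{leader:}& f_u=v_1-v_2,\\
\text{follower:}& \min\ \tfrac92(v_1+v_2)\\
&\text{s.t. } r+uv_1\ge0\ \ (u=1,2,6),\quad r+uv_2\ge0\ \ (u=4,5),\\
&\phantom{\text{s.t. }}\sigma_j(p_j+v_1)\ge0,\quad\sigma_j(p_j-v_2)\ge0\ \ (j=1,\dots,N).
\end{array}\tag{2.3}
$$

The coefficients come from the Prouhet–Tarry–Escott pair $\{1,2,6\}$, $\{0,4,5\}$, which have equal sums and equal sums of squares.

- **To select a vertex of a simplex**

For a leader variable $z\in\Delta_k$ we use, in classes Q and L respectively,

$$f_u=-\sum_iw_i,\qquad\text{follower: }\min\Big\{\tfrac12\sum_i(w_i-z_i+\tfrac12)^2:\ w\in\mathbb R^k,\ w\ge0\Big\},\tag{2.4}$$

$$f_u=-w,\qquad\text{follower: }\min\{w\in\mathbb R:\ w\ge z_i,\ i=1,\dots,k\}.\tag{2.5}$$

### 2.3. The realization algorithm

**Algorithm 2.1.** *The input is a class and a family satisfying (C1)–(C3), with $C$ rational.*

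**Step 1.** *Set $G=\{(x,r):0\le r\le1,\ x\in\Sigma_{r^{1/\theta}}\}$. By Lemma 3.4, choose an admissible sum $F$ on a box $K$, with coordinates $(x,r,y)$, whose zero set is the graph of a map $y=Y(x,r)$ over $G$.*

**Step 2.** *Write $\Sigma_0=P_1\cup\dots\cup P_k$ with nonempty rational polytopes $P_i$, taking $k=1$ if $\Sigma_0$ is convex. As in disjunctive programming [3], put $P=\operatorname{conv}\bigcup_i(P_i\times\{e_i\})$.*

**Step 3.** *Define the rational polytope*

$$T=\{(x,r,y,z)\in K\times\Delta_k:\ \|x-x'\|\le Cr\ \text{ for some }x'\text{ with }(x',z)\in P\}.$$

**Step 4.** *Combine (2.2) with (2.4) in class Q, or (2.3) with (2.5) in class L. To do so, add the objectives at each level and keep all constraints. If $k=1$, omit the second program.*

## 3. Analysis of the solution paths

- **Assumptions**

$[A_1]$. All data are rational, $f_u$ is linear, and $T$ is a nonempty polytope.

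$[A_2]$. For every $t\in T$ there is $v$ with $s(t,v)>0$.

$[A_3]$. Either $f_l=c^Tv$ and the follower has exactly one solution for every $t\in T$ (class L), or $f_l=\frac12v^TQv+(c+Et)^Tv$ with $Q$ symmetric positive definite (class Q). Terms of $f_l$ that depend only on $t$ are ignored.

Besides the Tarski–Seidenberg theorem, we use two classical results.

*Hoffman's bound [13].* If $\{u:Mu\le h\}$ is nonempty, then the distance from $u$ to this set is at most $\kappa\|(Mu-h)_+\|$, where $\kappa$ depends only on $M$.

*The finiteness theorem [10].* A closed $\mathbb Q$-semialgebraic set is a finite union of sets, each defined by finitely many non-strict polynomial inequalities with rational coefficients.

### 3.1. Basic lemmas

The first lemma collects standard facts about the follower's reaction.

**Lemma 3.1.** *Under $A_1$–$A_3$, the equations in (1.2) determine a unique $v=v_\epsilon(t)$ for each $(t,\epsilon)\in T\times[0,1]$. Moreover:*

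*(a) For $\epsilon>0$, $v_\epsilon(t)$ minimizes $f_l-\frac\epsilon2\sum_j\ln s_j$.*

*(b) $T$ is a finite union of rational polytopes, on each of which $v_0$ is rational affine.*

*(c) There is $C_1$ with $\|v_\epsilon(t)-v_0(t)\|\le C_1\epsilon^\theta$, and $v_\epsilon(t)$ is continuous on $T\times[0,1]$.*

*Proof.* For $\epsilon>0$ the equations say that $s>0$, $\lambda_j=\epsilon/(2s_j)$, and $v$ is stationary for the function in (a). In class Q this function is coercive and has a positive definite Hessian.

In class L, uniqueness gives $c^Tu>0$ for every $u\ne0$ with $Au\le0$. Hence $\ker A=0$, and $c^Tv$ grows linearly in $\|v\|$ on the feasible set. So the same two properties hold. This proves existence, uniqueness and (a). The implicit function theorem gives continuity for $\epsilon>0$.

For $\epsilon=0$ the equations are the KKT conditions. Choosing, for each $j$, which of $s_j,\lambda_j$ vanishes gives a rational polyhedron. Its projection to $(t,v)$ is a convex subset of the graph of $v_0$, so it is the graph of a rational affine map over a rational polytope. This proves (b) and the continuity of $v_0$.

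Finally,

$$\nabla_vf_l(t,v_\epsilon)^T(v_\epsilon-v_0)=\lambda^T\big(s(t,v_\epsilon)-s(t,v_0)\big)\le m_2\epsilon/2.$$

In class Q, subtracting $\nabla_vf_l(t,v_0)^T(v_\epsilon-v_0)\ge0$ gives $(v_\epsilon-v_0)^TQ(v_\epsilon-v_0)\le m_2\epsilon/2$. In class L, apply Hoffman's bound to the system $Av\le b+Bt$, $c^Tv\le c^Tv_0(t)$, whose only solution is $v_0(t)$. In both cases the estimate in (c) holds uniformly in $t$, and continuity at $\epsilon=0$ follows. ∎

Thus $S_\epsilon$ is the set of minimizers over $T$ of the reduced objective

$$\varphi_\epsilon(t)=f_u(t,v_\epsilon(t)).$$

The next three lemmas show what admissible sums can encode.

**Lemma 3.2.** *There is a rational $\delta\in(0,1]$ such that on $[-\delta,\delta]^2$ the denominators in (2.1) are positive and $\Gamma\ge0$, with $\Gamma(x,y)=0$ exactly when $y=x^2$.*

*Proof.* Put $h=y-x^2$ and $u_a=a-x$, so that the denominators are $u_au_b+h$. Let $M_i=\sum_a\omega_au_a^i$. These are fourth differences, so $M_0=M_1=M_2=M_3=0$.

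The function $\Gamma$ is analytic in $(x,h)$ near the origin, and its coefficient of $(-h)^n$ is

$$\frac12\sum_{a,b}\omega_a\omega_b\frac{(u_a-u_b)^4}{(u_au_b)^{n+1}}=\frac12\sum_{i=0}^4(-1)^i\binom4iM_{i-n-1}M_{3-i-n}.$$

For $n=0$ and $n=1$, every product has a factor with index in $\{0,1,2,3\}$, so the coefficient vanishes. For $n=2$ only the term $i=2$ remains, and the coefficient is $3M_{-1}^2$.

At $x=0$ we have $M_{-1}=1-2+2-1+\frac15=\frac15$. Therefore $\Gamma=h^2R$, where $R$ is analytic and equals $3/25$ at the origin. Choose $\delta$ so small that $R$ and the denominators are positive on $[-\delta,\delta]^2$. ∎

**Lemma 3.3.** *Let $q_1,\dots,q_m$ be rational polynomials of degree at most two on a box $K_0$. In polynomial time one can construct rational linear forms $L_1,\dots,L_J$ and an admissible sum $F$ on $K=K_0\times[0,\delta]^J$ such that*

$$F(\xi,y)=0\iff q_i(\xi)=0\ \text{ for all }i\quad\text{and}\quad y_j=L_j(\xi)^2\ \text{ for all }j.$$

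*Here $J$ is at most twice the number of quadratic monomials that occur, and $F$ has $10(J+m)$ terms.*

*Proof.* Use $4\xi_a\xi_b=(\xi_a+\xi_b)^2-(\xi_a-\xi_b)^2$ to write

$$q_i(\xi)=\ell_i\big(\xi,L_1(\xi)^2,\dots,L_J(\xi)^2\big),$$

where the $\ell_i$ are rational affine and the $L_j$ are scaled so that $|L_j|\le\delta$ on $K_0$. Then $L_j^2\in[0,\delta]$. Rescale each $q_i$ so that $|\ell_i|\le\delta$ on $K$. By Lemma 3.2,

$$\sum_j\Gamma(L_j(\xi),y_j)+\sum_i\Gamma(0,\ell_i(\xi,y))$$

is nonnegative on $K$ and has the required zero set.

Move each constant numerator into its denominator. Then multiply all denominators by one large positive rational number to obtain $\sum1/|p_j|\le1/4$. Each scaling requires only the extreme values of affine functions on a box, so the construction takes polynomial time. ∎

**Lemma 3.4.** *Let $G\subset\mathbb R^d\times[0,1]$ be compact and $\mathbb Q$-semialgebraic. There is an admissible sum on a box $K_x\times[0,1]\times K_y$ whose zero set is the graph over $G$ of a Lipschitz map $Y$. This map takes rational values at rational points.*

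*Proof.* By the finiteness theorem, $G=\bigcup_i\bigcap_j\{g_{ij}\ge0\}$ with rational polynomials $g_{ij}$. The conditions

$$a_{ij}-b_{ij}=g_{ij}(x,r),\qquad a_{ij}b_{ij}=0,\qquad a_{ij},b_{ij}\ge0$$

force $a_{ij}$ and $b_{ij}$ to be the positive and negative parts of $g_{ij}$. Hence $(x,r)\in G$ exactly when $\prod_i\sum_jb_{ij}=0$.

Introduce a variable for each intermediate sum and product, so that all equations have degree at most two. Choose $K_x$ with $G\subset K_x\times[0,1]$. On this box each new variable is a uniquely determined Lipschitz function of $(x,r)$, rational at rational points. Confine it to a rational interval containing its range, with lower endpoint $0$ for $a_{ij}$ and $b_{ij}$. Lemma 3.3 completes the proof. ∎

### 3.2. The smoothed problem when the follower is quadratic

By Lemma 3.1(a), the smoothed solution of $\min\{\frac12(w-a)^2:w\ge0\}$ is

$$\chi_\epsilon(a)=\tfrac12\big(a+\sqrt{a^2+2\epsilon}\big).$$

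This formula also holds for $\epsilon=0$.

**Lemma 3.5.** *Program (2.2) on $K$ belongs to class Q, and LICQ holds at the follower's solution for every leader decision. We have $\varphi_0=r/6$. For $0<\epsilon\le1$ we have $\varphi_\epsilon\ge\frac23\sqrt\epsilon$, with equality exactly when $F=0$ and $r=\sqrt\epsilon$.*

*Proof.* The point $(0,1)$ is strictly feasible. The exact reaction is $(0,0)$, where only $v_2\ge0$ is active. This proves the first two sentences.

For $\epsilon>0$, the value $v_1$ is the zero of

$$\frac\epsilon2\sum_j\frac1{v+p_j}-v$$

on its open feasible interval, which contains $0$. This function is strictly decreasing and equals $\epsilon F/2$ at $v=0$. So $v_1\ge0$, with equality exactly when $F=0$.

Also,

$$v_2+\frac r6=\chi_\epsilon(-r/2)+\frac r6=\frac{\sqrt{r^2+8\epsilon}}4-\frac r{12}.$$

This is strictly convex in $r$. Its derivative vanishes at $r=\sqrt\epsilon$, where its value is $\frac23\sqrt\epsilon$. ∎

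**Lemma 3.6.** *Program (2.4) belongs to class Q and satisfies LICQ. For every $\epsilon\in[0,1]$, its optimal leader decisions are exactly the vertices of $\Delta_k$.*

*Proof.* The first statement is immediate. The leader maximizes $\sum_i\chi_\epsilon(z_i-\frac12)$. For $\epsilon>0$ this function is strictly convex and symmetric, so its maximizers are exactly the vertices. For $\epsilon=0$ it equals $\max\{0,\max_iz_i-\frac12\}$ on $\Delta_k$, which has the same maximizers. ∎

### 3.3. The smoothed problem when the follower is linear

A linear follower with a unique solution cannot rest in the interior of its feasible set, as $v_1$ does in (2.2). We therefore compare the barrier equations of two variables.

**Lemma 3.7.** *Program (2.3) on $K$ belongs to class L, and $\varphi_0=r/30$. For $0<\epsilon\le1$ we have $\varphi_\epsilon\ge0$, with equality exactly when $F=0$ and $r=\epsilon$.*

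*Proof.* Since $|p_j|\ge4$, the point $(1,1)$ is strictly feasible and the unique exact reaction is $(-r/6,-r/5)$. Hence $\varphi_0=r/30$.

Fix a point of $K$ and $\epsilon\in(0,1]$. By Lemma 3.1(a), the smoothed reaction satisfies $H_1(v_1)=H_2(v_2)=9/\epsilon$, where

$$H_1(v)=\sum_{u\in\{1,2,6\}}\frac u{r+uv}+\sum_j\frac1{v+p_j},\qquad H_2(v)=\sum_{u\in\{4,5\}}\frac u{r+uv}+\sum_j\frac1{v-p_j}.$$

Each $H_i$ is strictly decreasing on the open feasible interval of $v_i$, and both intervals contain $I=(-r/6,1]$. Since $H_1(1)\le3+\frac14<9/\epsilon$, we have $v_1\in I$.

We now estimate $H_1-H_2$ on $I$. Put

$$U=(r+v)(r+2v)(r+6v),\qquad V=r(r+4v)(r+5v).$$

Then $U-V=12v^3$. For $r>0$, differentiating in $v$ gives $U'/U-V'/V=12v^2(3-vV'/V)/U$, that is,

$$\sum_{u\in\{1,2,6\}}\frac u{r+uv}-\sum_{u\in\{4,5\}}\frac u{r+uv}=\frac{12v^2}U\Big(1+\frac r{r+4v}+\frac r{r+5v}\Big).\tag{3.1}$$

For $r=0$ both sides equal $1/v$. On $I$ all five factors $r+uv$ are positive and $U\le42$, so (3.1) is at least $2v^2/7$.

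The remaining terms satisfy

$$\sum_j\Big(\frac1{v+p_j}-\frac1{v-p_j}\Big)=2F+2v^2\sum_j\frac1{p_j(p_j^2-v^2)}\ \ge\ 2F-\frac{v^2}{30},\tag{3.2}$$

because $p_j^2-v^2\ge15$ and $\sum1/|p_j|\le1/4$. Adding the two estimates gives

$$H_1(v)-H_2(v)\ge2F+v^2/4\qquad(v\in I).\tag{3.3}$$

It follows that $H_2(v_1)\le H_1(v_1)=H_2(v_2)$, and so $v_1\ge v_2$. Equality holds exactly when $H_1(v_1)=H_2(v_1)$. By (3.3) this requires $F=0$ and $v_1=0$. By the identities in (3.1) and (3.2), these two conditions are also sufficient.

When $F=0$, the condition $v_1=0$ means that $r>0$ and $H_1(0)=9/r=9/\epsilon$. This is $r=\epsilon$. ∎

**Lemma 3.8.** *Program (2.5) belongs to class L. For every $\epsilon\in[0,1]$, its optimal leader decisions are exactly the vertices of $\Delta_k$.*

*Proof.* The point $w=2$ is strictly feasible, and the unique exact reaction is $\max_iz_i$. This proves the first statement and the case $\epsilon=0$.

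For $\epsilon>0$ the reaction solves $\sum_i1/(w-z_i)=2/\epsilon$ with $w>\max_iz_i$. It has the same value $w^*>1$ at every vertex. If $z$ is not a vertex, strict convexity in $z$ gives $\sum_i1/(w^*-z_i)<2/\epsilon$. The reaction at $z$ is then smaller than $w^*$. ∎

### 3.4. Main theorems

**Theorem 3.1.** *Fix class L or class Q, and let $\Sigma_\epsilon\subset\mathbb R^d$ for $0\le\epsilon\le1$. There is a program of that class, satisfying $A_1$–$A_3$, with*

$$\pi(S_\epsilon)=\Sigma_\epsilon\qquad\text{for all }\epsilon\in[0,1]$$

*if and only if (C1)–(C3) hold. The program can then be chosen with the following properties.*

*(a) In class L it has at most three follower variables. In class Q, LICQ holds at the follower's solution for every $t\in T$.*

*(b) If $\Sigma_0$ is convex, it has two follower variables, and $\pi$ is injective on $S_\epsilon$ for every $\epsilon\in(0,1]$.*

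*(c) If $\Sigma_0$ is a single point, so is $S_0$.*

*Proof.* **Necessity.** By Lemma 3.1, $\varphi_\epsilon(t)$ is continuous on the compact set $T\times[0,1]$. Hence each $S_\epsilon$ is nonempty and $\{(t,\epsilon):t\in S_\epsilon\}$ is compact. This set and its projection are defined by first-order formulas with rational coefficients, so the Tarski–Seidenberg theorem gives (C1).

On each polytope of Lemma 3.1(b), $\varphi_0$ is rational affine. Thus $S_0$ is a finite union of faces of these polytopes, which gives (C2).

For (C3), we first note that there is $\kappa>0$ with

$$\kappa\operatorname{dist}(t,S_0)\le\varphi_0(t)-\min_T\varphi_0\qquad(t\in T).$$

On a polytope of Lemma 3.1(b) that meets $S_0$, this follows from Hoffman's bound. On any other, the right side has a positive minimum and the distance is bounded. If $t\in S_\epsilon$, the right side is at most $2\max_T|\varphi_\epsilon-\varphi_0|$, which is $O(\epsilon^\theta)$ by Lemma 3.1(c). Projection does not increase distances, so (C3) follows.

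**Sufficiency.** Apply Algorithm 2.1. The set $G$ is compact and $\mathbb Q$-semialgebraic by (C1), since $1/\theta\in\{1,2\}$. The two followers in Step 4 have separate variables and constraints. Hence the combined program belongs to the required class, and its reduced objective is the sum of the two reduced objectives.

For $(x,r,y)\in K$, Step 3 gives

$$(x,r,y,e_i)\in T\iff\operatorname{dist}(x,P_i)\le Cr.\tag{3.4}$$

We use Lemmas 3.5 and 3.6 in class Q, and Lemmas 3.7 and 3.8 in class L. For each $\epsilon$ they give a constant lower bound for $\varphi_\epsilon$ on $K\times\Delta_k$. We consider two cases.

If $\epsilon=0$, the bound is attained exactly when $r=0$ and $z$ is a vertex. By (3.4), the points of $T$ with these properties project onto $\bigcup_iP_i=\Sigma_0$. This set is nonempty, so these points form $S_0$.

If $0<\epsilon\le1$, the bound is attained exactly when $F=0$, $r=\epsilon^\theta$ and $z$ is a vertex. By Step 1, this means

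$$x\in\Sigma_\epsilon,\qquad r=\epsilon^\theta,\qquad y=Y(x,r),\qquad z\in\{e_1,\dots,e_k\}.\tag{3.5}$$

By (C3) and (3.4), every $x\in\Sigma_\epsilon$ extends to a point of $T$ satisfying (3.5). Since $\Sigma_\epsilon$ is nonempty, $S_\epsilon$ consists exactly of the points of $T$ satisfying (3.5). Hence $\pi(S_\epsilon)=\Sigma_\epsilon$.

Property (a) follows from the construction and Lemmas 3.5 and 3.6. Property (b) follows from (3.5) with $k=1$.

For (c), let $\Sigma_0=\{x_0\}$. Then $x_0$ and $y_0=Y(x_0,0)$ are rational. Since $Y$ is Lipschitz and $\|x-x_0\|\le Cr$ on $G$, there is a rational $C'$ with $\|Y(x,r)-y_0\|\le C'r$ on $G$. Add the linear constraints $\|y-y_0\|\le C'r$ to $T$. They leave $S_\epsilon$ unchanged for $\epsilon>0$ and reduce $S_0$ to one point. ∎

**Corollary 3.1.** *Fix a class, and let $\gamma:[0,1]\to\mathbb R^d$.*

*(a) Some program of the class has $S_\epsilon=\{t_\epsilon\}$ and $\pi(t_\epsilon)=\gamma(\epsilon)$ for all $\epsilon\in[0,1]$ if and only if $\gamma$ is continuous and $\mathbb Q$-semialgebraic, $\gamma(0)$ is rational, and $\|\gamma(\epsilon)-\gamma(0)\|=O(\epsilon^\theta)$.*

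*(b) If the two equalities are required only for $\epsilon\in(0,1]$, then every continuous $\mathbb Q$-semialgebraic $\gamma$ occurs.*

*In both cases two follower variables suffice.*

*Proof.* A map on $[0,1]$ has a compact graph exactly when it is continuous. So (a) is Theorem 3.1 with $\Sigma_\epsilon=\{\gamma(\epsilon)\}$. For (b), replace $\Sigma_0$ by a box containing the curve. ∎

The last theorem uses two known hardness results.

- It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_a=1$, $\xi_a+\xi_b=\xi_c$ and $\xi_a\xi_b=1$ has a solution in $[\frac12,2]^n$ [1].
- Given a rational $\beta>0$ and a rational polytope on which $t_1,t_2>0$, it is NP-hard to decide whether $t_1t_2\le\beta$ at some point of the polytope [17].

**Theorem 3.2.** *Fix a rational $\epsilon\in(0,1]$. For programs satisfying $A_1$–$A_3$, consider deciding whether the optimal value of (1.2) is at most zero.*

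*(a) In each class this problem is $\exists\mathbb R$-complete, even when $n_2=1$, $T$ is a box and $f_u=v$.*

*(b) In class L it is NP-hard, even when $n_2=1$ and $m_2=2$.*

*Proof.* Put $\mu=\epsilon/2$. Membership in $\exists\mathbb R$ follows by writing $\Psi_\epsilon(s_j,\lambda_j)=0$ as $s_j\ge0$, $s_j\lambda_j=\mu$.

(a) Lemma 3.3 turns a system from [1] into an admissible sum $F$ on a box $T$, such that $F$ has a zero exactly when the system is solvable. Give the follower the constraints $\sigma_j(p_j+v)\ge0$.

In class Q, let it minimize $v^2/2$. The proof of Lemma 3.5 shows that $v_\epsilon\ge0$, with equality exactly when $F=0$.

In class L, let it minimize $v$ under the additional constraint $v\ge-\mu$. Then $v_\epsilon$ is the zero of the strictly decreasing function

$$\frac1{v+\mu}+\sum_j\frac1{v+p_j}-\frac1\mu.$$

Its value at $v=0$ is $F$, so the same conclusion holds. In both classes, $\min_Tv_\epsilon\le0$ exactly when the system is solvable.

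(b) Take the polytope from [17] as $T$, and put $a_1=t_1$ and $a_2=\mu^2t_2/\beta$. Let $f_u=-v$, and let the follower minimize $v$ subject to $v+\mu+a_i\ge0$ for $i=1,2$. Then

$$v_\epsilon(t)\ge0\iff\frac1{\mu+a_1}+\frac1{\mu+a_2}\ge\frac1\mu\iff a_1a_2\le\mu^2\iff t_1t_2\le\beta.$$

So the optimal value is at most zero exactly when the instance from [17] has a positive answer. ∎

## 4. Test problems

Each problem below is obtained by applying Lemma 3.3 to the stated equations, with $r\in[0,1]$, and inserting $F$ in (2.3) with $T=K$. The result is a linear bilevel program with two follower variables. By Lemma 3.7, its optimal value is $0$ for every $\epsilon\in[0,1]$. Its minimizer is unique for $\epsilon>0$, and $S_0$ is the face $r=0$.

**Problem 1 (slow drift).** Take $x_0,\dots,x_n\in[0,1]$ with $x_{i+1}=x_i^2$ and $x_n=r$. The program has $O(n)$ variables and constraints, and its smoothed minimizer has $x_0=\epsilon^{2^{-n}}$. This coordinate tends to $0$, but it exceeds $1/2$ for every $\epsilon>2^{-2^n}$.

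**Problem 2 (oscillation).** Take $x_0,\dots,x_n\in[-1,1]$ with $x_0=1-2r$ and $x_{i+1}=2x_i^2-1$. The smoothed minimizer has

$$x_n=\cos\big(2^n\arccos(1-2\epsilon)\big),$$

which sweeps across $[-1,1]$ a total of $2^n$ times. The minimizer is a rational polynomial in $\epsilon$. If $t^0$ is its value at $\epsilon=0$, then adding $\|t-t^0\|\le Cr$ to $T$, with $C$ large, also makes the exact solution unique. The program still has $O(n)$ variables and constraints.

**Problem 3 (an irrational limit).** Take $x_1\in[1,2]$ and $x_2\in[1,4]$ with $x_2=x_1^2$ and $x_1x_2=2$. Every $x_1\in[1,2]$ is optimal in the exact problem. For every $\epsilon\in(0,1]$, smoothing selects $x_1=\sqrt[3]2$.

**Table 1.** Coordinates of the smoothed minimizers, evaluated from the formulas above.

| Problem | $\epsilon=10^{-3}$ | $\epsilon=10^{-8}$ | $\epsilon=10^{-16}$ | $\epsilon\downarrow0$ |
|---|---|---|---|---|
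| 1 ($n=10$), $x_0$ | 0.9933 | 0.9822 | 0.9647 | 0 |
| 2 ($n=10$), $x_{10}$ | −0.3631 | 0.9791 | 1.0000 | 1 |
| 3, $x_1$ | 1.2599 | 1.2599 | 1.2599 | $\sqrt[3]2$ |

## 5. Conclusions

Under assumptions $A_1$–$A_3$, conditions (C1)–(C3) describe all projected families of global minimizers produced by Fischer–Burmeister smoothing. Linear and quadratic followers differ only in the exponent of the distance bound. The proofs use only the relations $s_j,\lambda_j\ge0$ and $s_j\lambda_j=\epsilon/2$, so the results also apply to logarithmic barrier smoothing of the follower.

These are worst-case statements. The constructions use auxiliary leader variables and specially chosen constraints that are inactive in the exact problem, and the hardness results concern exact decisions. The following questions remain open.

- Does one follower variable suffice in Theorem 3.1?
- Which families of local minimizers or stationary points can occur?
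- Which functions of $\epsilon$ occur as the smoothed optimal value?
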